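# Exact Free Evolution of a Linear Autoencoder at Proportional Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Golikov, Gusev and Yarotsky associate the large-size limits of gradient flow for a shallow linear autoencoder with the faces of a Pareto polygon. They sum the formal loss expansion on four of its five edges and leave open the fifth, Edge AB, where the initialization is large and the width $H$ is proportional to the input size $p$. We solve this edge for every ratio $\phi=H/p$. The limit loss is determined by a strictly convex problem for one scalar function. For $\phi\ge2$ this problem reduces to one quadratic integral equation, whose Taylor expansion counts the leading diagrams of every order for all $\phi$. We prove that the diagram series converges near zero and that the actual loss converges to our solution uniformly in time. The solution decays as $t^{-3}$ for $H<2p$, as $t^{-8/3}$ for $H=2p$, and exponentially for $H>2p$.

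## 1 Introduction

**Motivation.** Exact solutions for two-layer linear networks usually require a special initialization: the weights are aligned with the target, or the hidden Gram matrices of the two layers differ by a multiple of the identity. Independent Gaussian layers with comparable dimensions satisfy neither condition.

Golikov et al. (2026a) treat Gaussian initialization with the diagram method of Yarotsky et al. (2026). They obtain formal solutions on Edges BC, CD, DE and EA of the Pareto polygon. On Edge AB they solve only the endpoints $H\ll p$ and $H\gg p$, and they pose the rest as an open problem. To our knowledge it has remained open. The later proportional-limit solutions that we know assume tied weights (Golikov et al., 2026b) or scalar imbalance (Martin et al., 2026). Appendix A discusses related work.

**Our contribution and the structure of the paper.**

1. We reduce the dynamics on Edge AB to a Riccati equation (Section 3) and show that the normalized loss has a deterministic limit, uniformly in time (Section 4).
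2. We compute this limit for every width ratio (Theorem 1, Section 5.1). This is our main result.
3. We count the leading diagrams of all orders and prove that their series sums to the true limit (Theorem 2, Section 5.2). Of the $s+1$ leading coefficients at order $s$, the two extreme ones were known.
4. We find the sharp decay of the solution, which changes at $H=2p$ (Theorem 3, Section 5.3).

The proofs are in Appendices B–E.

## 2 The setting: GF on Edge AB

Let $U,V\in\mathbb R^{H\times p}$ start with independent $\mathcal N(0,\sigma^2)$ entries and follow the gradient flow (GF)

$$
\dot U=-\frac1T\frac{\partial L}{\partial U},\qquad \dot V=-\frac1T\frac{\partial L}{\partial V},\qquad L=\frac12\|U^\top V-I\|_F^2 .
$$

Edge AB is the limit

$$
p\to\infty,\qquad H/p\to\phi\in(0,\infty),\qquad \rho:=p\sigma^2\to\infty, \tag{1}
$$

where $\rho$ may grow at any rate. The parameter $T$ only sets the unit of time, and we take $T=\rho$.

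The formal loss expansion is

$$
\mathbb E L(t)\sim\frac p2+\sum_{s\ge0}Y_s\frac{(-t)^s}{s!\,T^s}.
$$

Each $Y_s$ is a polynomial in $p,H,\sigma^2$ that counts contracted diagrams. By Theorem 1 of Golikov et al. (2026a), its leading monomials in the limit (1) are $c_{s,n}p^{s+3-n}H^n\sigma^{2s+4}$ with $1\le n\le s+1$. We collect their coefficients in

$$
y_s(\phi)=\sum_{n=1}^{s+1}c_{s,n}\phi^n .
$$

## 3 Loss evolution and a Riccati equation

From now on we divide both matrices by $\sqrt\rho$, so that the initial entries have variance $1/p$. Put

$$
P=UU^\top,\qquad Q=VV^\top,\qquad S=P+Q,\qquad \Delta=P-Q .
$$

The flow and the original loss become

$$
\dot U=-QU+\rho^{-1}V,\qquad \dot V=-PV+\rho^{-1}U,\qquad \frac{L}{p\rho^2}=\frac1{2p}\|U^\top V-\rho^{-1}I\|_F^2. \tag{2}
$$

The *free flow* is (2) with $\rho^{-1}=0$. It satisfies $\dot P=\dot Q=-(PQ+QP)$. Hence $\Delta$ is conserved, and

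$$
\dot S(t)=\Delta^2-S(t)^2,\qquad \tfrac12\|U^\top V\|_F^2=\tfrac18\operatorname{Tr}\big(S(t)^2-\Delta^2\big). \tag{3}
$$

Below, $P,Q,S$ without an argument denote initial values.

We solve (3) by the classical linearization. Let $a=\cosh(t\Delta)$, $b=\sinh(t\Delta)/\Delta$ and $Z(t)=a+bS$. For $t>0$ put $\Lambda=a/b\succeq1/t$. Then $Z=b(\Lambda+S)$ is invertible, and $\ddot Z=\Delta^2Z$. Using $a^2-\Delta^2b^2=1$, we get

$$
S(t)=\dot ZZ^{-1}=\Lambda-b^{-1}Mb^{-1},\qquad M=(\Lambda+S)^{-1}. \tag{4}
$$

The difficulty is to evaluate the trace of (4). The matrices $S$ and $\Delta$ do not commute and are not asymptotically free, and $\Lambda$ is a transcendental function of $\Delta$.

## 4 Large scale limit

We use the following standard facts about independent Wishart matrices (Anderson et al., 2010; Mingo & Speicher, 2017).

- The norms $\|P\|,\|Q\|$ have moments bounded uniformly in $p$. They are below a constant with probability tending to one.
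- There is a von Neumann algebra with a faithful normal trace $\tau$, normalized by $\tau(1)=\phi$, and two positive elements, again denoted $P,Q$, with the following properties. For every noncommutative polynomial $f$, $p^{-1}\operatorname{Tr}f(P,Q)\to\tau f(P,Q)$ in probability. Under $\tau/\phi$ the two elements are free, and each has $R$-transform $1/(1-\phi z)$.
- The limit $S$ has a Marchenko–Pastur law. In particular $\tau S=2\phi$, the kernel of $S$ has trace $(\phi-2)_+$, and $S\succeq(\sqrt2-\sqrt\phi)^2$ if $\phi<2$.

By polynomial approximation, the convergence extends to expressions containing continuous functions of $\Delta$ and inverses of uniformly positive operators. Define $S(t)$ in the limit algebra by (4), and set

$$
\ell_\phi(t)=\tfrac18\tau\big(S(t)^2-\Delta^2\big)=-\tfrac18\frac d{dt}\tau S(t). \tag{5}
$$

**Proposition 1.** *The function $\ell_\phi$ is real-analytic and nonincreasing on $[0,\infty)$, and it tends to zero. In the limit (1),*

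$$
\mathbb E\sup_{t\ge0}\Big|\frac{L(t)}{p\rho^2}-\ell_\phi(t)\Big|\to0 .
$$

**The spectral measure.** Our solution is expressed through one explicit measure. For $x>0$ consider the cubic

$$
xg^3+(2-\phi)g^2-xg+\phi=0. \tag{6}
$$

Its discriminant is $4[x^4-(2\phi^2+10\phi-1)x^2+\phi(\phi-2)^3]$. This is negative exactly on $(x_-,x_+)$, where

$$
x_\pm^2=\max\Big\{0,\ \frac{2\phi^2+10\phi-1\pm(1+4\phi)^{3/2}}2\Big\}.
$$

Thus $x_->0$ if and only if $\phi>2$. Let $g(x)$ be the root in the upper half-plane, and define

$$
\nu(dx)=\frac1\pi\operatorname{Im}g(x)\,dx\quad\text{on }\Omega=[x_-,x_+],\qquad \gamma=(2-\phi)_+ .
$$

**Lemma 1.** *The operators $S$ and $\Delta$ have the same kernel. On its complement, $|\Delta|$ has spectral measure $2\nu$ under $\tau$, of total mass $2-\gamma$. As $x\downarrow x_-$, the density of $\nu$*

- *tends to $\pi^{-1}\sqrt{\phi/(2-\phi)}$ if $\phi<2$;*
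- *is of order $x^{-1/3}$ if $\phi=2$;*
- *is of order $(x-x_-)^{1/2}$ if $\phi>2$.*

The law of $\Delta$ is known (Mejía et al., 2017; Kumar & Charan, 2020). Appendix B derives it in our normalization.

## 5 Exact solution

### 5.1 Free evolution: Edge AB

For a scalar *control* $q\in L^2[0,N]$ and $x\in\Omega$, let $a_r(x),b_r(x)$ solve the linear system

$$
\partial_ra=q(r)a+x^2b,\qquad \partial_rb=a-q(r)b,\qquad a_0=1,\quad b_0=0. \tag{7}
$$

Define

$$
J_N(q)=\int_0^N(q^2+\gamma q)\,dr+2\int\log a_N(x)\,\nu(dx),\qquad
J_N^*(t)=\min_{q=0\text{ on }[0,t]}J_N(q).
$$

The functional $J_N$ is strongly convex, so each minimum is attained at a unique control (Appendix C).

**Theorem 1.** *The limit loss on Edge AB is given as follows.*

*(i) For every $\phi>0$ and $t\ge0$, the limit $\Psi(t)=\lim_{N\to\infty}[J_N^*(t)-J_N^*(0)]$ exists, and*

$$
\boxed{\ \ell_\phi(t)=-\tfrac18\Psi''(t).\ }
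$$

*(ii) For $\phi\ge2$ and every $t\ge0$, the equation*

$$
\frac1{h_t(x)}=1+\int\frac{1-e^{-2t(x+y)}}{2(x+y)}\,h_t(y)\,\nu(dy),\qquad x\in\Omega, \tag{8}
$$

*has a unique positive solution, and $\Psi'(t)=\big(\int e^{-2tx}h_t\,d\nu\big)^2$. Hence*

$$
\boxed{\ \ell_\phi(t)=-\frac18\frac d{dt}\Big(\int e^{-2tx}h_t(x)\,\nu(dx)\Big)^2.\ }
$$

The proof replaces $\Lambda$ in (4) by an arbitrary positive even function of $\Delta$. Gaussian integration by parts, in directions that preserve $\Delta$, gives a closed Hamilton–Jacobi equation for the associated log-determinant. A comparison argument identifies its solution with the value of the control problem. For $\phi\ge2$, the convex potential of (8) solves the same equation.

**Deriving Points A and B as limit cases.** As $\phi\to0$, the spectra of $P$ and $Q$ shrink to $\{1\}$. Then (3) gives $\ell_\phi(t)/\phi\to\frac12(1+2t)^{-2}$.

As $\phi\to\infty$, we have $x_\pm/\phi\to1$ and $(1+t/\phi)^{-1}\le h_{t/\phi}\le1$. So the convex functions $\Psi'(t/\phi)$ converge to $e^{-4t}$, and $\ell_\phi(t/\phi)/\phi\to\frac12e^{-4t}$. These two limits are the time-dependent terms of Eqs. (20) and (21) in Golikov et al. (2026a).

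### 5.2 Counting the leading diagrams

Write $[z^j]$ for the coefficient of $z^j$, and put

$$
m_j=\frac1{j+1}[z^j]\Big(1+\frac{\phi z}{1-z}-\frac z{2-z}\Big)^{j+1},\qquad \kappa(r)=\sum_{j\ge0}m_j\frac{(-2r)^j}{j!}.
$$

Let $F(t,r)$ be the formal power series satisfying

$$
F(t,r)=\kappa(r)-\int_0^tF(t,u)\,F(t,u+r)\,du. \tag{9}
$$

Integration raises the total degree by one. Therefore (9) expresses each homogeneous part of $F$ through the preceding ones. The solution is unique, and its coefficients are polynomials in $\phi$.

**Theorem 2.** *For every $\phi>0$,*

$$
\sum_{s\ge0}y_s(\phi)\frac{(-t)^s}{s!}=-\frac18\frac d{dt}F(t,t)^2. \tag{10}
$$

*This series has a positive radius of convergence. Its sum continues analytically along $[0,\infty)$ and equals $\ell_\phi$ there.*

For example,

$$
F(t,t)=1-2\phi t+(4\phi+2\phi^2)t^2-\big(8\phi+\tfrac{32}3\phi^2+\tfrac43\phi^3\big)t^3+\cdots,
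$$

and the first coefficients are:

| $s$ | $y_s(\phi)$ |
|---|---|
| 0 | $\phi/2$ |
| 1 | $2\phi+2\phi^2$ |
| 2 | $12\phi+28\phi^2+8\phi^3$ |
| 3 | $96\phi+400\phi^2+272\phi^3+32\phi^4$ |

The extreme coefficients agree with the values $2^{s-1}(s+1)!$ and $2^{2s-1}$ found by Golikov et al. (2026a) at Points A and B.

### 5.3 Large time behavior

**Theorem 3.** *As $t\to\infty$,*

$$
\ell_\phi(t)\sim\frac\pi{24}\sqrt{\frac\phi{2-\phi}}\;t^{-3}\quad(\phi<2),\qquad
\ell_2(t)\asymp t^{-8/3},\qquad
\ell_\phi(t)\asymp t^{-3}e^{-4x_-t}\quad(\phi>2).
$$

In particular, the $t^{-2}$ tail of Point A does not occur at any positive width ratio.

## 6 Discussion

**Summary.** We have solved the remaining edge of the Pareto polygon and proved that the solution describes the actual gradient flow. It is given by a scalar convex problem or integral equation; we do not claim an elementary closed form. It describes the loss on the scale $p\rho^2$, where the contribution of the target vanishes. Accordingly, Theorem 3 takes $t\to\infty$ after the limit (1).

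**Future work.** The interior of the polygon, $p\asymp H\asymp\sigma^{-2}$, is not solved here. The target then adds $UV^\top+VU^\top$ to the equation for $S$, which no longer closes. Layers with unequal variances are another natural case, since they break the symmetry used in Lemma 3.

## A Literature overview

### A.1 Exact dynamics of linear networks

Saxe et al. (2013) integrate GF from aligned weights. Fukumizu (1998) uses a matrix Riccati equation when $\Delta=0$. Tarmoun et al. (2021) and Dominé et al. (2024) extend this to scalar $\Delta$, and Martin et al. (2026) compute a proportional limit under that assumption. Conservation of $\Delta$ is well known (Arora et al., 2018; Du et al., 2018).

For tied weights, Yarotsky et al. (2026) solve the matrix problem at every width ratio, and Golikov et al. (2026b) prove convergence to that solution. For untied weights, the free solutions of Yarotsky et al. (2026) and Golikov et al. (2026a) cover the two extreme ratios.

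### A.2 Convergence rates

Min et al. (2021) and Zhang & Peyré (2026) obtain exponential upper bounds on the loss from a gap in the conserved spectrum. The bound of Zhang & Peyré corresponds to the exponent $4x_-$ in our limit. Theorem 3 shows that this exponent is attained. It also gives the polynomial factor and treats $\phi\le2$, where the gap vanishes.

### A.3 Methods

Hamilton–Jacobi equations have been used for log-determinants of other matrix models (see Hall, 2019) and for mean-field free energies (Mourrat, 2019). Lemma 2 adapts the verification and turnpike arguments of optimal control. Equation (8) is a quadratic vector equation in the sense of Ajanki et al. (2019), and we use the usual logarithmic potential of such equations. At $t=\infty$ it has the form of the $H$-equation of Chandrasekhar (1950).

## B Proofs for the large scale limit

**Proof of Proposition 1.** The function $Z(t)$ is entire and is invertible for $t\ge0$. Hence $S(t)=\dot ZZ^{-1}$ and $\ell_\phi$ are real-analytic on $[0,\infty)$.

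Along (2), including the free flow,

$$
\frac d{dt}(U^\top U+V^\top V)\preceq2\rho^{-1}(U^\top V+V^\top U)\preceq2\rho^{-1}(U^\top U+V^\top V).
$$

Restrict to the event that the initial operator norms are below a fixed constant. On bounded time intervals both flows then stay in a ball whose radius does not depend on $p$. The vector field is uniformly Lipschitz there in operator norm. By Grönwall's inequality, the two flows differ by $O(1/\rho)$.

Equations (3) and (4) now give $L(t)/(p\rho^2)\to\ell_\phi(t)$ in probability for each $t$. So $\ell_\phi$ is nonnegative and nonincreasing. Also $\tau S(t)\ge0$, being a limit of traces of positive matrices. By (5), $\ell_\phi$ is integrable and therefore tends to zero.

Take a finite grid, starting at zero, such that $\ell_\phi$ changes by at most $\varepsilon$ between neighboring points and is below $\varepsilon$ at the last point. Convergence on the grid and monotonicity of $L\ge0$ give uniform convergence in probability. The supremum is at most $L(0)/(p\rho^2)+\ell_\phi(0)$, which is bounded in $L^2$. Its expectation therefore tends to zero. ∎

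**Proof of Lemma 1.** By additivity of $R$-transforms, $G(z)=\tau\big((z-\Delta)^{-1}\big)$ satisfies $z=f(G(z))$, where

$$
f(g)=\frac\phi g+\frac1{1-g}-\frac1{1+g}. \tag{11}
$$

Clearing denominators gives (6) with $x=z$. Its roots are locally bounded near each $x>0$. So the law of $\Delta$ has density $|\operatorname{Im}G(x+i0)|/\pi$ on $(0,\infty)$, and this density vanishes outside $\Omega$.

On $(x_-,x_+)$ the roots are distinct, so $G(x+i0)$ follows one branch throughout. This cannot be the real branch, because $\Delta\neq0$ and its law is symmetric. Hence the positive part of the law is $\nu$.

Let $\mu_0=\lim_{\varepsilon\downarrow0}i\varepsilon G(i\varepsilon)$ be the mass at zero. Multiplying the cubic by $z^2$ gives $\mu_0^2(\mu_0+2-\phi)=0$. Since $\ker S=\ker P\cap\ker Q\subset\ker\Delta$, we also have $\mu_0\ge(\phi-2)_+$. Thus $\mu_0=(\phi-2)_+$. The kernels coincide by faithfulness of $\tau$, and $2\nu(\Omega)=\phi-\mu_0=2-\gamma$.

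If $\phi<2$, two roots of (6) tend to $\pm i\sqrt{\phi/(2-\phi)}$ as $x\to0$. If $\phi=2$, then $g(1-g^2)=2/x$, so $g(x)\sim e^{i\pi/3}(2/x)^{1/3}$. If $\phi>2$, the discriminant has a simple zero at $x_-$, which excludes a triple root. The discriminant equals $-4x^4(\operatorname{Im}g)^2|g-g_3|^4$, where $g_3$ is the real root. Hence $\operatorname{Im}g\asymp(x-x_-)^{1/2}$. ∎

## C Loss evolution for Edge AB

This appendix proves Theorem 1.

**Convexity.** Iterating the off-diagonal terms of (7) gives

$$
a_N(x)=\sum_{j\ge0}x^{2j}\int_{0<r_1<\dots<r_{2j}<N}\exp\Big(\int_0^N\epsilon(r)q(r)\,dr\Big)\,dr_1\cdots dr_{2j},
$$

where $\epsilon$ starts at $+1$ and changes sign at each $r_i$. Thus $\log a_N(x)$ is convex in $q$, and its gradient is bounded pointwise by one.

It follows that $J_N(q)-\|q\|_{L^2}^2$ is continuous and convex, so each minimum $J_N^*(t)$ is uniquely attained. The minimizer satisfies $|2q+\gamma|\le2\nu(\Omega)=2-\gamma$ almost everywhere on $(t,N)$. In particular, $|q|\le1$. If $q^*$ is the unconstrained minimizer, then for all $q$,

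$$
\|q-q^*\|_{L^2}^2\le J_N(q)-J_N^*(0). \tag{12}
$$

**The comparison principle.** Call a control *admissible* if $|q|\le1$. A *profile* is a function $\theta_r=b_r/a_r\in C(\Omega)$ produced by an admissible control. Profiles are strictly positive for $r>0$, and

$$
\partial_r\theta=1-2q\theta-x^2\theta^2,\qquad \partial_r\log a=q+x^2\theta,\qquad\theta_0=0. \tag{13}
$$

The zero control gives $\theta_r^0(x)=\tanh(rx)/x$.

**Lemma 2.** *Let $w,k$ be real functions of a profile, with $w(0)=0$, and let $e\in\mathbb R$. Assume:*

*(a) $|k|\le1$, and $k$ is Lipschitz in the supremum norm on bounded sets of profiles.*

*(b) For positive profiles, $|w(\theta)-w(\tilde\theta)|\le2\int|\log(\theta/\tilde\theta)|\,d\nu$.*

*(c) For each admissible control, $W_r=2\int\log a_r\,d\nu+w(\theta_r)$ is locally absolutely continuous, and almost everywhere*

$$
\partial_rW+q^2+\gamma q=e+\big(q+k(\theta_r)\big)^2. \tag{14}
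$$

*Then $\lim_{N\to\infty}[J_N^*(t)-J_N^*(0)]=\int_0^tk(\theta_r^0)^2\,dr$ for all $t\ge0$.*

*Proof.* Write $\psi(t)$ for the last integral. Fix $t,t'\ge0$ and let $N\ge2\max(1,t,t')$. Constants below do not depend on $N$.

*Step 1: bounds.* For admissible controls, (13) gives

$$
1-2\theta-x_+^2\theta^2\le\partial_r\theta\le1+2\theta-x^2\theta^2 .
$$

Hence $c\le\theta_r(x)\le C/x^2$ for $r\ge1$. So $|\log\theta_r(x)|\le\Gamma(x):=C+2|\log x|$, and $\Gamma$ is $\nu$-integrable by Lemma 1. Comparing with $\theta_1^0$ in (b) gives $|w(\theta_r)|\le C$ for $r\ge1$.

Integrating (14) yields

$$
J_r(q)=er-w(\theta_r)+\int_0^r\big(q(u)+k(\theta_u)\big)^2du. \tag{15}
$$

Since $q^*$ is admissible, $J_N^*(0)\ge eN-C$.

*Step 2: a nearly optimal control.* Let $\tilde q=0$ on $[0,t]$. Divide $[t,N]$ into short intervals. On each of them, let $\tilde q$ equal minus the value of $k$ at the profile reached at its left endpoint. This control is admissible; denote its profiles by $\tilde\theta_r$.

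On $[0,N]$, profiles are bounded and Lipschitz in $r$, uniformly over admissible controls. By (a), a fine enough division gives

$$
\int_0^N\big(\tilde q+k(\tilde\theta_u)\big)^2du\le\psi(t)+1/N. \tag{16}
$$

Thus $J_N(\tilde q)\le eN+C$. Let $q$ attain $J_N^*(t')$, with profiles $\theta_r$. The same construction for $t'$ shows that $J_N(q)\le eN+C$. By (12), $\|q-\tilde q\|_{L^2}\le C$.

*Step 3: the two profiles come close.* Put $d_r=\log(\theta_r/\tilde\theta_r)$. We have $\partial_r\log\theta=\theta^{-1}-x^2\theta-2q$, and the derivative of $u\mapsto\exp(-u)-x^2\exp(u)$ is at most $-2x$. Hence, almost everywhere,

$$
\partial_r|d_r(x)|\le-2x|d_r(x)|+2|q-\tilde q| .
$$

Integration and the Cauchy–Schwarz inequality give $x\int_1^N|d_r(x)|\,dr\le\Gamma(x)+C\sqrt N$. Also $|d_r|\le2\Gamma$. Averaging over $[N/2,N]$, we find a time $r$ in this interval with

$$
\int|d_r|\,d\nu\le\varepsilon_N:=\int\min\Big\{2\Gamma(x),\ \frac{2(\Gamma(x)+C\sqrt N)}{Nx}\Big\}\,\nu(dx).
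$$

By dominated convergence, $\varepsilon_N\to0$.

*Step 4: joining the controls.* Let $\hat q$ equal $\tilde q$ on $[0,r]$ and $q$ on $(r,N]$. The transfer matrix of (7) from $r$ to $N$ has nonnegative entries. So the ratio $a_N/a_r$ equals $c_1+c_2\theta_r$ for $q$ and $c_1+c_2\tilde\theta_r$ for $\hat q$, with the same $c_1(x),c_2(x)\ge0$. The logarithms of these ratios differ by at most $|d_r|$. Therefore

$$
J_N^*(t)-J_N^*(t')\le J_N(\hat q)-J_N(q)\le J_r(\tilde q)-J_r(q)+2\varepsilon_N .
$$

Since $q$ vanishes on $[0,t']$, its integral in (15) is at least $\psi(t')$. By (15), (16) and (b),

$$
J_N^*(t)-J_N^*(t')\le\psi(t)-\psi(t')+1/N+4\varepsilon_N .
$$

Exchanging $t$ and $t'$ gives the opposite bound. Taking $t'=0$ finishes the proof. ∎

**The closure identity.** The next lemma closes the equation for the log-determinant.

**Lemma 3.** *Let $\lambda$ be a positive, even, continuous function. In the limit algebra put $M=(\lambda(\Delta)+S)^{-1}$ and $n=\tau(MS)$. Then*

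$$
\tau\big(M(S^2-\Delta^2)\big)=2n-n^2 .
$$

*Proof.* By uniform approximation on the spectrum, we may assume that $\lambda$ is smooth and constant near infinity. Work first at finite $p$. Let $u$ be a column of $U$ and $v$ a column of $V$. The vector field

$$
\mathcal D=v\cdot\nabla_u+u\cdot\nabla_v
$$

is divergence-free and satisfies $\mathcal DP=\mathcal DQ=uv^\top+vu^\top$. It therefore preserves $\Delta$, and $\mathcal DM=-2M(uv^\top+vu^\top)M$.

The Gaussian density is proportional to $\exp(-p\operatorname{Tr}S/2)$, and $\mathcal D\operatorname{Tr}S=4u^\top v$. Integrating $\mathcal D(u^\top Mv)$ by parts gives

$$
2p\,\mathbb E\big[(u^\top v)(u^\top Mv)\big]=\mathbb E\big[u^\top Mu+v^\top Mv-2(u^\top Mu)(v^\top Mv)-2(u^\top Mv)^2\big].
$$

Sum over all $p^2$ pairs of columns and use $4\operatorname{Tr}(MQP)=\operatorname{Tr}M(S^2-\Delta^2)$:

$$
\frac p2\,\mathbb E\operatorname{Tr}M(S^2-\Delta^2)=\mathbb E\big[p\operatorname{Tr}MS-2\operatorname{Tr}(MP)\operatorname{Tr}(MQ)-2\operatorname{Tr}(MPMQ)\big].
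$$

Multiply by $2/p^2$. The last term becomes $O(1/p)$. The other terms converge, because $\|M\|\le1/\inf\lambda$ and $\|P\|,\|Q\|$ have bounded moments. We obtain

$$
\tau\big(M(S^2-\Delta^2)\big)=2n-4\tau(MP)\tau(MQ).
$$

Exchanging $P$ and $Q$ preserves their joint law. It also preserves $M$, since $\lambda$ is even. Hence $\tau(MP)=\tau(MQ)=n/2$. ∎

**Proof of Theorem 1(i).** Restrict all operators to the complement of the common kernel of $S$ and $\Delta$. This changes neither $\tau S(t)$ nor the traces in Lemma 3. Identify a profile $\theta$ with the operator $\theta(|\Delta|)$, and define

$$
X=S^{1/2}(1+S^{1/2}\theta S^{1/2})^{-1}S^{1/2},\qquad w(\theta)=\tau\log(1+S^{1/2}\theta S^{1/2}),\qquad k(\theta)=1-\tau(X\theta).
$$

The differential of $w$ is $\tau(X\,\delta\theta)$, and $0\preceq\theta^{1/2}X\theta^{1/2}\preceq1$. The identity now has trace $2-\gamma\le2$, so $|k|\le1$. The resolvent identity gives the Lipschitz property in (a). Differentiating $w$ along $\theta^{1-u}\tilde\theta^u$, $0\le u\le1$, gives (b).

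For $r>0$ put $\Lambda=1/\theta_r$, $M=(\Lambda+S)^{-1}$ and $n=\tau(MS)$. Then

$$
X=SM\Lambda=S-SMS=\Lambda-\Lambda M\Lambda .
$$

It follows that

$$
\tau X=2\phi-\tau(MS^2),\qquad \tau(X\theta)=n,\qquad\theta X\theta=\theta-M .
$$

Apply (13), and then Lemma 3 with a positive even extension of $1/\theta_r$:

$$
\begin{aligned}
\partial_rW&=(2-\gamma)q+\tau(\Delta^2\theta)+\tau\big(X(1-2q\theta-\Delta^2\theta^2)\big)\\
&=(2-\gamma)q+2\phi-2qn-\tau\big(M(S^2-\Delta^2)\big)\\
&=2\phi-1+k^2+2qk-\gamma q .
\end{aligned}
$$

This is (14) with $e=2\phi-1$. By Lemma 2, $\Psi$ exists and $\Psi'(t)=k(\theta_t^0)^2$.

For the zero control, $\Lambda$ and $M$ are the operators in (4), and $b^{-2}=\Lambda^2-\Delta^2$. Hence

$$
\tau S(t)=\tau X+\tau(M\Delta^2)=2\phi-2n+n^2=2\phi-1+\Psi'(t). \tag{17}
$$

The claim follows from (5). ∎

**Proof of Theorem 1(ii).** Here $\gamma=0$ and $\nu$ is a probability measure. We construct a second pair $(w,k)$ for Lemma 2. All integral operators below act with respect to $\nu$.

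*The potential.* For an admissible control put $\alpha=a+xb$ and $\beta=a-xb$. By (7),

$$
\partial_r\alpha=x\alpha+q\beta,\qquad\partial_r\beta=-x\beta+q\alpha .
$$

Differentiation shows that

$$
K_r(x,y):=\frac{\alpha_r(x)\alpha_r(y)-\beta_r(x)\beta_r(y)}{2(x+y)}=\frac12\int_0^r\big[\alpha_u(x)\alpha_u(y)+\beta_u(x)\beta_u(y)\big]du. \tag{18}
$$

This kernel is continuous and positive semidefinite. It is also pointwise nonnegative, since $|\beta|\le\alpha$. On positive continuous functions consider the strictly convex functional

$$
\Phi_r(\eta)=\int\eta\,K_r\eta\,d\nu+2\int(\alpha_r\eta-1-\log\eta)\,d\nu .
$$

Its stationarity equation is

$$
1/\eta=\alpha_r+K_r\eta. \tag{19}
$$

The map $\eta\mapsto1/(\alpha_r+K_r\eta)$ is a continuous compact map of $\{0\le\eta\le1/\alpha_r\}\subset C(\Omega)$ into itself. Schauder's theorem gives a solution $\eta_r$. Every positive solution is bounded, hence continuous, and so minimizes $\Phi_r$. The solution is therefore unique. Set

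$$
W_r=\Phi_r(\eta_r),\qquad k=\int\beta_r\eta_r\,d\nu .
$$

Substituting $\zeta=a\eta$ gives $W_r=2\int\log a_r\,d\nu+w(\theta_r)$, where

$$
w(\theta)=\min_{\zeta>0}\Big\{\int\zeta K^\theta\zeta\,d\nu+2\int\big((1+x\theta)\zeta-1-\log\zeta\big)d\nu\Big\},\qquad K^\theta(x,y)=\frac{x\theta(x)+y\theta(y)}{x+y}.
$$

The minimizer satisfies $1/\zeta=1+x\theta+K^\theta\zeta$, and $k=\int(1-x\theta)\zeta\,d\nu$. So $w$ and $k$ depend only on the profile, and $w(0)=0$.

*Condition (a).* Since $(1+x\theta)\zeta\le1$, we have $|k|\le1$. Subtract the equations for two profiles, multiply by $\tilde\zeta-\zeta$, and integrate. The kernel $K^\theta$ is positive semidefinite and $\zeta,\tilde\zeta\le1$, so

$$
\|\zeta-\tilde\zeta\|_{L^2(\nu)}\le(1+x_+)\|\theta-\tilde\theta\|_\infty. \tag{20}
$$

This gives the Lipschitz property.

*Condition (b).* Let $\chi=\max(1,\theta/\tilde\theta)$. Then $K^\theta(x,y)\le\chi(x)\chi(y)K^{\tilde\theta}(x,y)$ and $1+x\theta\le\chi\,(1+x\tilde\theta)$. Testing $w(\theta)$ with $\tilde\zeta/\chi$ gives $w(\theta)\le w(\tilde\theta)+2\int\log\chi\,d\nu$. Exchanging the profiles proves (b).

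*Condition (c).* By minimality,

$$
\Phi_{r'}(\eta_{r'})-\Phi_r(\eta_{r'})\le W_{r'}-W_r\le\Phi_{r'}(\eta_r)-\Phi_r(\eta_r).
$$

The minimizers are locally bounded, and they are continuous in $L^2(\nu)$ by (20). Thus $W$ is locally Lipschitz, and almost everywhere its derivative can be computed with $\eta$ held fixed. Writing $\bar k=\int\alpha\eta\,d\nu$, we get

$$
\partial_rW=\tfrac12(\bar k^2+k^2)+2\int x\alpha\eta\,d\nu+2qk .
$$

Multiply (19) by $x\eta$, integrate, symmetrize the double integral, and use (18). This gives

$$
\int x\alpha\eta\,d\nu=\int x\,d\nu-\tfrac14(\bar k^2-k^2).
$$

Hence $\partial_rW=2\int x\,d\nu+k^2+2qk$, which is (14).

Lemma 2 now gives $\Psi'(t)=k(\theta_t^0)^2$ for this pair too. Under the zero control, $\alpha_t=e^{tx}$ and $\beta_t=e^{-tx}$. The substitution $h_t=\alpha_t\eta_t$ turns (19) into (8), and $k=\int e^{-2tx}h_t\,d\nu$. ∎

## D Leading terms for Edge AB

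This appendix proves Theorem 2.

**Diagrams as Taylor coefficients.** The part of $Y_s$ proportional to $\sigma^{2s+4}$ consists of the terms that do not involve the target. It equals $(-1)^s$ times the expected $s$-th derivative at zero of the zero-target loss with unit learning rate. Set $\sigma^2=1/p$ and divide by $p$. The result tends to $y_s(\phi)$.

By (3), the same derivative is the trace of a fixed polynomial in $S$ and $\Delta$. Equation (3) also holds in the limit algebra. Convergence of moments therefore gives

$$
\ell_\phi^{(s)}(0)=(-1)^sy_s(\phi).
$$

The convergence and continuation statements now follow from Proposition 1. The coefficients on both sides of (10) are polynomials in $\phi$, so it suffices to prove (10) for $\phi>2$.

**The moments of $\nu$.** Let $\phi>2$. The function $f$ in (11) is odd and has at most four critical points. So at most two of them have positive values. One lies in $(0,1)$, where $f$ is positive and diverges at both ends. Another lies in $(1,\infty)$, since $f(1+)=-\infty$ and $f(g)\sim(\phi-2)/g$ at infinity.

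The arc $x\mapsto g(x)$, $x\in\Omega$, is injective because $f(g(x))=x$. Its endpoints are real double roots of (6), so they are these two critical points. Together with its complex conjugate, the arc forms a Jordan curve. This curve encloses the pole $1$ of $f$, and it excludes the poles $0$ and $-1$. Integrating by parts,

$$
\int x^jd\nu=\pm\frac1{2\pi i}\oint g\,f(g)^jf'(g)\,dg=\mp\frac1{j+1}\operatorname*{Res}_{g=1}f(g)^{j+1},
$$

with a sign independent of $j$. We have

$$
f(1-z)=\frac1z+\frac\phi{1-z}-\frac1{2-z}.
$$

Positivity at $j=0$ fixes the sign, and we obtain $\int x^jd\nu=m_j$. Thus $\kappa(r)$ equals $\hat\nu(r):=\int e^{-2rx}d\nu$.

**The recurrence.** For $\phi\ge2$ put $\mathcal F(t,r)=\int e^{-2rx}h_t(x)\,\nu(dx)$. The kernel in (8) equals $\int_0^te^{-2u(x+y)}du$. Multiplying (8) by $e^{-2rx}h_t(x)$ and integrating gives

$$
\mathcal F(t,r)+\int_0^t\mathcal F(t,u)\,\mathcal F(t,u+r)\,du=\hat\nu(r). \tag{21}
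$$

The kernel is entire in $t$ and vanishes at $t=0$. By the implicit function theorem in $C(\Omega)$, the solution $h_t$ is analytic near $t=0$. For $\phi>2$, the Taylor series of $\mathcal F$ therefore solves (9) and equals $F$. Theorem 1(ii) gives (10). ∎

## E Large time behavior

This appendix proves Theorem 3. Put $E(t)=8\int_t^\infty\ell_\phi$, and again remove the common kernel of $S$ and $\Delta$. In (4),

$$
0\le\tau(Mb^{-2})\le\tau(\Lambda^{-1}b^{-2})\le2/t .
$$

Hence $\tau S(t)\to2\int x\,d\nu$, and

$$
E(t)=2\int x(\coth tx-1)\,\nu(dx)-\tau(Mb^{-2}). \tag{22}
$$

**The case $\phi<2$.** Here $\|M\|\le(\sqrt2-\sqrt\phi)^{-2}$, and $\nu$ has a bounded density. The last term of (22) is at most $C\int x^2\sinh^{-2}(tx)\,d\nu=O(t^{-3})$. Since $\int_0^\infty u(\coth u-1)\,du=\pi^2/12$, Lemma 1 and dominated convergence give

$$
E(t)\sim\frac\pi6\sqrt{\frac\phi{2-\phi}}\;t^{-2}.
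$$

**The case $\phi\ge2$.** Let $z_t=\int_0^t\mathcal F(t,u)\,du$. By (8), $1\le1/h_t\le1+z_t$. Integrate (21) over $r\in[0,t]$ and keep only the region $u+r\le t$ of the double integral. This gives $z_t+z_t^2/2\le\int_0^t\hat\nu$. Hence

$$
\frac{\hat\nu(t)^2}{1+2\int_0^t\hat\nu}\le\Psi'(t)\le\hat\nu(t)^2. \tag{23}
$$

In particular $\Psi'(t)\to0$, so $E=\Psi'$.

If $\phi>2$, Lemma 1 gives $\hat\nu(t)\asymp t^{-3/2}e^{-2x_-t}$. Then (23) yields $E(t)\asymp t^{-3}e^{-4x_-t}$.

If $\phi=2$, then $\hat\nu(t)\asymp t^{-2/3}$, and (23) gives $E(t)\ge ct^{-5/3}$. The first term of (22) is $O(t^{-5/3})$, so $E(t)\asymp t^{-5/3}$.

**From $E$ to the loss.** Since $\ell_\phi$ is nonincreasing, for $t_1<t<t_2$,

$$
\frac{E(t)-E(t_2)}{t_2-t}\le8\ell_\phi(t)\le\frac{E(t_1)-E(t)}{t-t_1}.
$$

For $\phi<2$, take $(t_1,t_2)=((1-\varepsilon)t,(1+\varepsilon)t)$, and let $t\to\infty$ and then $\varepsilon\to0$. For $\phi=2$ take $(t/2,Ct)$, and for $\phi>2$ take $(t-1,t+C)$. In both cases choose $C$ so that $E(t_2)\le E(t)/2$ for all large $t$. This gives the three stated laws. ∎
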